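\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\SET}{\mathcal{S}}
\newcommand{\DOM}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{protocol}{Protocol}

\begin{document}
\title{The Limits of Partial Extraction from\\ Invertible Bloom Filters and Other Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the difference of two sets is too large for a sketch, such as an invertible Bloom filter (IBF), a part of it may still be extracted. We determine how large this part can be, over all one-way protocols with shared randomness. Let $d$ be the size of the difference and $n$ the size of the domain. Fix an integer $N\ge1$ and a real $\kappa\in(N,N+1)$, and let $d=o(n)$. The largest expected number of elements that can be extracted from $\kappa\log(n/d)$ bits is $\max_p dp\Pr(\Bin(d-1,p)<N)+o(1)$. It is attained by random sampling followed by a BCH syndrome. When $n\to\infty$ with the other parameters fixed, this scheme is exactly optimal for every number of cells and every finitely supported unimodal prior on $d$. In the same limit, extracting $k$ elements with failure probability $\delta$ takes $k+(2+o(1))Q^{-1}(\delta/2)\sqrt{k(1-k/d)}$ cells, if $k\to\infty$, $k/d$ is bounded away from one, and $e^{-o(k)}\le\delta\le1/3$. For unknown $d$ we prove an area law for the extraction rates. It gives the leading constant in the one-way complexity of finding $k$ differences, when $k\to\infty$, $k=o(n)$ and $\log(1/\delta)=o(k)$.
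\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}

In set reconciliation~\cite{MTZ03}, parties $A$ and $B$ hold subsets $\SET_A$ and $\SET_B$ of a domain $\DOM$ of size $n$. They wish to learn the difference $\SET_A\triangle\SET_B$, whose size is denoted by $d$. Full recovery from one message is well understood. Algebraic sketches use about $d\log n$ bits~\cite{MTZ03,DORS08}. \emph{Invertible Bloom filters (IBFs)} use a constant factor more and are decoded in linear time~\cite{GM11,EGUV11}. Recent constructions come close to the counting bound~\cite{KPW26,LXYZ26}.

Kubjas and Skachek~\cite{KS20} asked what can be saved when the message is too short for full recovery. They bounded the probability that an overloaded IBF releases a given fraction of its elements, and built an iterative protocol on this \emph{partial extraction}. Partial extraction is also used in~\cite{BKW24,CSST26}. These works concern particular data structures, and they leave open how much can be extracted by the best one. We know of two earlier converses. By counting, $N$ cells of about $\log n$ bits each cannot release more than $N$ elements of a large domain. For unknown $d$, the cost of finding $k$ differences is known up to a constant factor~\cite{JST11,KNP17}.

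In this work, we prove matching bounds for arbitrary one-way protocols with shared randomness.
\begin{itemize}
\item For every fixed number of cells and $n\to\infty$, sampling followed by algebraic decoding maximizes the expected extraction rate. This holds for every finitely supported unimodal prior on $d$, with an explicit error term (Theorem~\ref{thm:main}). For known $d$, the result extends to all $d=o(n)$ (Theorem~\ref{thm:all}).
\item For large domains, we find the number of cells needed to extract $k$ elements, including the exact second-order term. Here $k\to\infty$, $k/d$ is bounded away from one, and the failure probability is between $e^{-o(k)}$ and $1/3$ (Theorem~\ref{thm:failure}).
\item Guaranteeing a non-increasing extraction rate $r(d)$ for all $d\le D=o(n)$ costs $(1+o(1))\sum_d r(d)\log(n/d)$ bits (Theorem~\ref{thm:area}). This assumes that the failure probability $\delta$ tends to zero, and that $r(d)\ge\min\{1,k/d\}$ for some $k\le D$ with $\log(1/\delta)=o(k)$. The same bounds determine the constant left open in~\cite{KNP17} for large $k=o(n)$ and $\log(1/\delta)=o(k)$ (Corollary~\ref{cor:ur}).
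\end{itemize}

Sampling followed by sparse recovery is a standard device~\cite{EGUV11,JST11}, and our main contribution is the converse. Its chain argument is related to acyclic-subgraph bounds for index coding~\cite{BBJK11} and pliable index coding~\cite{LT20}, and to the encoding argument of~\cite{KNP17}. Conditioning on the chain resembles the decomposition of matroid invariants by flags of flats~\cite{BK18}. The area law is a relative of the area theorem for erasure channels~\cite{AKB04} and of priority encoding transmission~\cite{ABELS96}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:partial} proves the optimality of sampling. Section~\ref{sec:iterative} treats unknown $d$ and iterative protocols. Section~\ref{sec:numerical} lists numerical values, and Section~\ref{sec:conclusions} names some open questions.

\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$, $\log=\log_2$ and $\log^+=\max\{\log,0\}$. Binomial and Poisson variables are denoted by $\Bin(d,p)$ and $\Po(c)$, and $Q$ is the upper tail of the standard normal law. A sequence is \emph{unimodal} if it is non-decreasing up to some index and non-increasing from there on. The probability that the $j$-th success in Bernoulli trials occurs at time $d$ is
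\begin{equation}
\nu_j(d;p)\triangleq\binom{d-1}{j-1}p^j(1-p)^{d-j}=\frac jd\,\Pr(\Bin(d,p)=j),
\label{eq:nu}
\end{equation}
which is zero for $d<j$. We use Chernoff bounds also for hypergeometric variables, as justified in~\cite{Hoe63}.

\section{Invertible Bloom Filters and One-Way Protocols}
\label{sec:model}

An IBF is an array of $N$ cells. Every element is hashed independently to a set of cells, and we allow any distribution on such sets. A cell stores the number, the sum and a checksum of its elements. The receiver subtracts two IBFs and \emph{peels} the result: it repeatedly finds a cell with one element and removes that element from the array.

We consider the following more general object. An \emph{$m$-bit protocol} uses a shared random string $\omega$, whose length is not counted. Party $A$ sends a message $M=M(\SET_A,\omega)$ with at most $2^m$ possible values. Party $B$ computes a set $O\subseteq\DOM$ from $M$, $\SET_B$ and $\omega$. The output is \emph{correct} if $O\subseteq\SET_A\triangle\SET_B$. The number of extracted elements is $|O|$ for a correct output and zero otherwise. We assume neither linearity nor efficiency, and $B$ need not know whether its output is correct. Our converses hold even if $B$ is told $d$.

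Guarantees are taken for the worst pair of sets with a given $d$. The parties can replace each set $\SET$ by $\tau(\SET\triangle C)$, where the permutation $\tau$ of $\DOM$ and the subset $C$ are uniform and shared, and then apply $\tau^{-1}$ to the output. This turns every pair into a uniformly random pair with the same $d$, so it cannot weaken a worst-case guarantee. We assume that all protocols are symmetrized in this way. The number $Y_d$ of extracted elements then has a law that depends only on $d$, and a correct output of a given size is a uniform subset of the difference. Following~\cite{KS20}, we call $Y_d/d$ the \emph{extraction rate}.

The next protocol has a parameter $p\in[0,1]$. It uses the BCH sketch of~\cite{DORS08}, and sends $Nw$ bits, where $w=\lceil\log(n+1)\rceil$.

\begin{protocol}
\label{pr:sample}
\leavevmode
\begin{enumerate}
\item Identify $\DOM$ with a subset of $\mathbb F_{2^w}\setminus\{0\}$. Using $\omega$, keep each element of $\DOM$ independently with probability $p$.
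\item For $i\in[N]$, $A$ sends the sum of $x^{2i-1}$ over the kept elements $x\in\SET_A$.
\item $B$ subtracts its own sums. It outputs the set of at most $N$ elements with the resulting power sums, if there is one.
\end{enumerate}
\end{protocol}

Such a set is unique, and BCH decoding finds it. The number $Z$ of kept differences is $\Bin(d,p)$, and $Y_d=Z$ whenever $Z\le N$.

\section{Partial Extraction}
\label{sec:partial}

\subsection{Problem statement}

The strongest earlier converse concerns the problem $\mathrm{UR}_k$, in which $\min\{k,d\}$ elements must be extracted for every $d$.

\begin{theorem}[Kapralov et al.~\cite{KNP17}]
\label{thm:knp}
Let the failure probability $\delta$ be bounded away from one, and let $t=\max\{k,\log(1/\delta)\}\le n/2$. The least number of bits in a protocol for $\mathrm{UR}_k$ is $\Theta(\min\{n,t\log^2(n/t)\})$.
\end{theorem}

A bound of this type cannot compare two sketches with the same number of cells. For instance, Protocol~\ref{pr:sample} guarantees nothing when $Z>N$, whereas an overloaded IBF often releases some elements. One might hope to gain from this gradual behavior. We show that, for known $d$ and a large domain, no sketch gains in expectation.

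Fix an $m$-bit protocol and positive integers $N$ and $D\le n$, where $D$ bounds the difference size. Put
\begin{equation}
\eps\triangleq\left(\frac{8D^{N+7}\,2^{m/(N+1)}}{n}\right)^{1/4}.
\label{eq:eps}
\end{equation}
If $m\le(N+1-\gamma)\log n$ with $\gamma>0$, then $\eps^4\le8D^{N+7}n^{-\gamma/(N+1)}$. Our bounds are trivial for $\eps\ge1$, so we assume $\eps<1$.

\subsection{Chain representation}

Let $L=\lceil D^2/\eps\rceil$, $W=\lfloor n/L\rfloor$ and $\eta=\eps/D^{N+2}$. Then $L\le2D^2/\eps\le n$ and $W\ge n/(2L)$. Identify a part of $\DOM$ with $[L]\times[W]$, and call the first coordinate a \emph{slot}. For $\mathbf v\in[W]^L$ and $S\subseteq[L]$, consider the inputs
\begin{equation}
\SET_A=\{(i,v_i):i\in[L]\},\qquad \SET_B=\{(i,v_i):i\notin S\}.
\label{eq:inputs}
\end{equation}
The message does not depend on $S$. Fix $\omega$ and $\mathbf v$. Let $X(S)\subseteq S$ be the set of slots of the output if the output is correct, and let $X(S)=\emptyset$ otherwise.

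For $U\subseteq[L]$, a slot $i\notin U$ is \emph{exposed over $U$} if there is $d$, with $|U|<d\le D$, such that $i\in X(S)$ for at least an $\eta$ fraction of the $d$-sets $S\supseteq U\cup\{i\}$. A sequence $i_1,\ldots,i_j$ is a \emph{chain} if every $i_t$ is exposed over $\{i_1,\ldots,i_{t-1}\}$.

Now let $\mathbf v$ be uniform, and let $x_1,x_2,\ldots$ be uniform slots, with all these variables and $\omega$ independent. Write $S_d=\{x_1,\ldots,x_d\}$. We select a chain greedily. Let $T_0=0$, and let $E_0$ be the set of slots exposed over $\emptyset$. For $j\ge1$, put
\[
T_j=\min\{t>T_{j-1}:x_t\in E_{j-1}\},\qquad b_j=x_{T_j},\qquad
E_j=\{i\in E_{j-1}: i\text{ is exposed over }\{b_1,\ldots,b_j\}\}.
\]
If $E_{j-1}=\emptyset$, put $T_j=\infty$ and $E_j=\emptyset$. The selected slots $b_1,b_2,\ldots$ form a chain. The set $E_j$ depends on the selected slots but not on the skipped ones, which will allow us to describe the law of $T_j$.

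\subsection{Counting argument}

\begin{lemma}
\label{lem:chain}
For every $\omega$, at most an $\eps$ fraction of the vectors $\mathbf v$ admit a chain of length $N+1$.
\end{lemma}

\begin{proof}
Suppose that we know $M$, $U$, $i$, and the coordinates of $\mathbf v$ outside $U\cup\{i\}$. Then we can run $B$ for every $S\supseteq U\cup\{i\}$. Call $z\in[W]$ a \emph{candidate} if there is $d$, with $|U|<d\le D$, such that for at least an $\eta$ fraction of these $d$-sets the output meets slot $i$ exactly in $(i,z)$. There are at most $D/\eta$ candidates. If $i$ is exposed over $U$, then $v_i$ is one of them.

Let $\mathbf v$ admit a chain $i_1,\ldots,i_{N+1}$. Describe $\mathbf v$ by $M$, the chain, the coordinates outside the chain, and the positions of $v_{i_{N+1}},\ldots,v_{i_1}$ in their lists of candidates. In this order, each list can be computed from the preceding data. The fraction of such vectors is therefore at most
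\[
2^m\left(\frac{LD}{\eta W}\right)^{N+1}\le2^m\left(\frac{8D^{N+7}}{\eps^3n}\right)^{N+1}=\eps^{N+1}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:good}
There is an event $G$ with $\Pr(G)\ge1-3\eps$ on which the following hold:
\begin{enumerate}
\item $x_1,\ldots,x_D$ are distinct;
\item $T_{N+1}=\infty$;
\item if $t\le d\le D$ and $x_t\in X(S_d)$, then $t\in\{T_1,\ldots,T_N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first property fails with probability at most $D^2/L\le\eps$. The second fails with probability at most $\eps$, by Lemma~\ref{lem:chain}.

Fix $t\le d\le D$ and $I\subseteq[t-1]$ with $|I|\le N$, and put $U=\{x_i:i\in I\}$. Condition on the first property, and on $\omega$, $\mathbf v$, $U$ and $x_t$. Then $S_d$ is a uniform $d$-set containing $U\cup\{x_t\}$. Hence the event that $x_t\in X(S_d)$, although $x_t$ is not exposed over $U$, has probability at most $\eta$. There are at most $D^{N+2}$ triples $(t,d,I)$. Excluding all these events costs at most $\eps$, and we let $G$ be what remains.

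Suppose that $G$ holds and $x_t\in X(S_d)$. Let $j\le N$ slots have been selected before time $t$. Then $x_t$ is exposed over $\{b_1,\ldots,b_i\}$ for every $0\le i\le j$. Thus $x_t\in E_j$ and $t=T_{j+1}$, where $j+1\le N$ by the second property.
\end{proof}

Given that $x_1,\ldots,x_D$ are distinct, $|X(S_d)|$ has the law of $Y_d$, and the elements of $S_d$ appear in a uniform order that is independent of $(\omega,\mathbf v,S_d)$. We shall also use that every random variable $F\in[0,1]$ satisfies
\begin{equation}
\E[F\mid x_1,\ldots,x_D\text{ are distinct}]\le\E[F\mathbf 1_G]+3\eps.
\label{eq:cond}
\end{equation}

\begin{lemma}
\label{lem:mixture}
There are random variables $1\ge P_1\ge\cdots\ge P_N\ge0$ such that $\Pr(T_j=d)=\E[\nu_j(d;P_j)]$ for all $j\in[N]$ and $d\ge1$.
\end{lemma}

\begin{proof}
Put $\lambda_j=|E_{j-1}|/L$. Given $\omega$, $\mathbf v$ and the history up to time $T_{j-1}$, the gap $T_j-T_{j-1}$ is geometric with parameter $\lambda_j$. The slot $b_j$ is uniform in $E_{j-1}$ and independent of this gap. Moreover, $E_{j-1}$ is a function of $\omega,\mathbf v,b_1,\ldots,b_{j-1}$. Therefore, given $\omega$, $\mathbf v$ and the entire selected chain, the gaps are independent geometric variables with parameters $\lambda_1\ge\lambda_2\ge\cdots$. We work under this conditioning.

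Let $\xi_1,\ldots,\xi_N$ be independent exponential variables of mean one, and let $\Gamma_j=\xi_1+\cdots+\xi_j$. Put $P_j=0$ if $\lambda_j=0$, and otherwise define $P_j$ by
\[
\frac1{P_j}=\sum_{i=1}^j\frac{\xi_i}{\Gamma_j}\cdot\frac1{\lambda_i}.
\]
These are successive weighted averages of a non-decreasing sequence, so $P_j$ is non-increasing.

A geometric variable with parameter $\lambda$ has the law of $1+\Po(\xi_1(1/\lambda-1))$. For $\lambda_j>0$, it follows that $T_j$ has the law of $j+\Po(\Gamma_j(1/P_j-1))$. The sum $\Gamma_j$ is independent of the proportions $(\xi_i/\Gamma_j)_{i\le j}$, and hence of $P_j$. Given $P_j=p$, this law is therefore the one obtained when $\lambda_1=\cdots=\lambda_j=p$, namely $\nu_j(\cdot\,;p)$.
\end{proof}

The parameters $P_j$ decrease with $j$, while their most favorable values increase with $j$. The next lemma uses this to make them equal.

\begin{lemma}
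\label{lem:equal}
Let $\pi$ be a unimodal distribution on $[D]$, and let $g_j(p)=\sum_d\pi(d)\nu_j(d;p)$. For any $1\ge p_1\ge\cdots\ge p_N\ge0$, there is $p\in[0,1]$ with $g_j(p_j)\le g_j(p)$ for all $j\in[N]$.
\end{lemma}

\begin{proof}
Put $a_t=\pi(t)-\pi(t+1)$ for $t\in[D]$, where $\pi(D+1)=0$. There is $t_0$ with $a_t\le0$ for $t<t_0$ and $a_t\ge0$ for $t\ge t_0$. Summation by parts gives $g_j(p)=\sum_ta_t\Pr(\Bin(t,p)\ge j)$. Thus, for $0<p<1$,
\[
g_j'(p)=\frac{jp^{j-1}}{(1-p)^j}\,s_j(p),\qquad s_j(p)\triangleq\sum_ta_t\binom tj(1-p)^t.
\]
Let $i\le j$ and $0<p'\le p<1$. Then $\binom tj(1-p')^t=\psi(t)\binom ti(1-p)^t$, where $\psi(t)=0$ for $t<i$ and
\[
\psi(t)=\binom{t-i}{j-i}\binom ji^{-1}\left(\frac{1-p'}{1-p}\right)^t\quad\text{for }t\ge i.
\]
The function $\psi$ is non-negative and non-decreasing. Hence $a_t\psi(t)\ge a_t\psi(t_0)$ for all $t$, and $s_j(p')\ge\psi(t_0)s_i(p)$.

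Let $\mu_j$ be the supremum of those $p\in(0,1)$ for which $s_i(p)>0$ for some $i\le j$, with $\sup\emptyset=0$. Then $\mu_1\le\cdots\le\mu_N$. The function $g_j$ is non-decreasing on $[0,\mu_j]$ by the last inequality, and non-increasing on $[\mu_j,1]$ by definition.

Let $J_j$ be the closed interval with endpoints $p_j$ and $\mu_j$. On it, $g_j\ge g_j(p_j)$. For $i<j$ we have $\min J_i\le\mu_i\le\mu_j\le\max J_j$ and $\min J_j\le p_j\le p_i\le\max J_i$. The intervals intersect pairwise, so they have a common point $p$.
\end{proof}

\subsection{Optimal extraction rate}

\begin{theorem}
\label{thm:main}
Let $\pi$ be a unimodal distribution on $[D]$, and let $\varphi:\{0,1,\ldots\}\to[0,1]$ be non-decreasing. With $\eps$ as in~\eqref{eq:eps}, every $m$-bit protocol satisfies
\begin{equation}
\sum_{d=1}^D\pi(d)\,\E\!\left[\frac{Y_d}{d}\,\varphi(Y_d)\right]\le
\max_{0\le p\le1}\sum_{d=1}^D\pi(d)\sum_{j=1}^N\frac jd\,\varphi(j)\Pr(\Bin(d,p)=j)+3\eps.
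\label{eq:main}
\end{equation}
Protocol~\ref{pr:sample}, with the best $p$, achieves at least the maximum on the right-hand side.
\end{theorem}

\begin{proof}
Let $F=\mathbf 1\{x_d\in X(S_d)\}\,\varphi(|X(S_d)|)$. Given distinct slots, $x_d$ is uniform in $S_d$, so the left-hand side of~\eqref{eq:cond} equals $\E[Y_d\varphi(Y_d)/d]$. Suppose that $G$ holds and $x_d\in X(S_d)$. By Lemma~\ref{lem:good}, $d=T_j$ for some $j\le N$, and all elements of $X(S_d)$ are among $b_1,\ldots,b_j$. Therefore
\begin{equation}
\E\!\left[\frac{Y_d}{d}\,\varphi(Y_d)\right]\le\sum_{j=1}^N\varphi(j)\Pr(T_j=d)+3\eps.
\label{eq:pointwise}
\end{equation}
Average over $\pi$. By Lemma~\ref{lem:mixture}, the sum becomes $\E\sum_j\varphi(j)g_j(P_j)$. By Lemma~\ref{lem:equal}, this is at most $\max_p\sum_j\varphi(j)g_j(p)$. Now~\eqref{eq:nu} gives~\eqref{eq:main}. The last claim holds because $Y_d=Z$ whenever $Z\le N$.
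\end{proof}

Thus, as $n\to\infty$, Protocol~\ref{pr:sample} is optimal even among protocols with $(N+1-\gamma)\log n$ bits, for any fixed $\gamma>0$. Taking $\pi$ to be a point mass and $\varphi(y)=\mathbf 1\{y\ge k\}$, we obtain a bound on the success probability.

\begin{corollary}
\label{cor:success}
For $1\le k\le N$ and $d\le D$, every $m$-bit protocol satisfies
\[
\Pr(Y_d\ge k)\le\frac Nk\max_p\Pr(k\le\Bin(d,p)\le N)+\frac{3\eps d}{k}.
\]
\end{corollary}

{\bf Remark:} For an IBF with $N$ cells in which single-element cells are recognized without error, the law of $Y_d$ does not depend on $n$. Letting $n\to\infty$, with counts and checksums of slowly growing length, shows that Theorem~\ref{thm:main} and Corollary~\ref{cor:success} hold for it with $\eps=0$. This covers every hashing distribution.
\medskip

For known $d$, the domain need not be large in terms of $d^N$. Define
\[
y_N(d)\triangleq\max_p\sum_{j=1}^Nj\Pr(\Bin(d,p)=j)=\max_p dp\Pr(\Bin(d-1,p)<N),\qquad
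y_N\triangleq\max_{c\ge0}c\Pr(\Po(c)<N).
\]
Each summand is non-increasing for $p\ge N/d$, so the first maximum is attained at some $p\le N/d$. Poisson approximation then gives $y_N(d)\to y_N$ as $d\to\infty$.

\begin{theorem}
\label{thm:all}
Fix an integer $N\ge1$ and a real $\kappa\in(N,N+1)$, and let $n/d\to\infty$. The largest value of $\E[Y_d]$ over all protocols with $m=\kappa\log(n/d)$ bits is $y_N(d)+o(1)$.
\end{theorem}

\begin{proof}
Run Protocol~\ref{pr:sample} with the best $p\le N/d$. With probability $1-o(1)$, at most $2Nn/d$ elements of $\DOM$ are kept. Both parties can number them and use a field of size $O(n/d)$. This achieves $y_N(d)-o(1)$ with $N\log(n/d)+O(1)$ bits.

For the converse, pass to a subsequence on which $d$ is constant or $d\to\infty$. In the first case, apply Theorem~\ref{thm:main} with $D=d$ and $\varphi=1$. Assume from now on that $d\to\infty$.

Consider the inputs~\eqref{eq:inputs} with $d$ slots of size $\lfloor n/d\rfloor$ and with $\SET_B=\emptyset$. For fixed $\omega$ there are at most $2^m$ possible outputs. An output with at least $y$ elements is correct for at most a $\lfloor n/d\rfloor^{-y}$ fraction of the vectors. Hence $\Pr(Y_d\ge y)\le2^m\lfloor n/d\rfloor^{-y}$. Summing over $y>N$ gives $\E[Y_d]=\E[\min\{Y_d,N\}]+o(1)$.

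We now replicate elements, as in~\cite{JST11}. Fix $d'\ge2$, and put $K=\lfloor d/d'\rfloor$ and $n'=\lfloor(n-d')/K\rfloor$. Eventually $n'\ge n/d$. Take two sets with $d'$ differences in a domain of size $n'$. Replace every element by $K$ copies, and add $d-Kd'$ fixed extra elements to $\SET_A$ only. Run the given protocol, and output the originals of the extracted copies.

A correct output is a uniform subset of the difference. Hence $\min\{Y_d,N\}$ of its elements, chosen at random, are copies of distinct originals, except with probability at most $N^2/d'+Nd'/d$. Theorem~\ref{thm:main}, applied to the new protocol, yields
\[
\E[\min\{Y_d,N\}]\le y_N(d')+N^3/d'+o(1).
\]
Since $d'$ is arbitrary, $\E[Y_d]\le y_N+o(1)=y_N(d)+o(1)$.
\end{proof}

\subsection{Failure probability for partial extraction}

Let $N^*(k,d,\delta)$ be the least $N$ such that, for all sufficiently large $n$, some protocol with $(N+\frac12)\log n$ bits has $\Pr(Y_d<k)\le\delta$. The extra half cell leaves room for counts and checksums.

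\begin{theorem}
\label{thm:failure}
Let $k\to\infty$, with $k/d$ at most a constant smaller than one, $\delta\le1/3$ and $\log(1/\delta)=o(k)$. Then
\[
N^*(k,d,\delta)=k+(2+o(1))\,Q^{-1}(\delta/2)\sqrt{k(1-k/d)}.
\]
\end{theorem}

\begin{proof}
Put $z=Q^{-1}(\delta/2)$ and $\sigma=\sqrt{k(1-k/d)}$. Then $z>0.9$, $z=o(\sigma)$ and $\delta=e^{-O(z^2)}$. We use the standard moderate-deviation estimate for the binomial law, which follows, for example, from~\cite{ZS13}. If a binomial variable has variance $s^2\to\infty$ and $0\le x=o(s)$, then each of its tails beyond distance $xs$ from the mean equals $Q(x+o(1+x))$. Fix $\theta\in(0,1)$.

For the upper bound, run Protocol~\ref{pr:sample} with $N=k+\lceil2(1+\theta)z\sigma\rceil$ and $dp=(k+N)/2$. The variance of $Z$ is $(1+o(1))\sigma^2$. Hence each of the events $Z<k$ and $Z>N$ eventually has probability at most $\delta/2$.

For the lower bound, put
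\[
\Delta=\lfloor2(1-\theta)z\sigma\rfloor,\qquad N=k+\Delta,\qquad
u=\lceil(1+\theta/3)\Delta d/k\rceil,\qquad \Delta'=\lceil(1+2\theta/3)\Delta\rceil.
\]
Then $\Delta=o(k)$, $u<d$ and $\Delta/z^2\to\infty$. Apply Lemmas~\ref{lem:good} and~\ref{lem:mixture}, with $D=d$, to a protocol with $(N+\frac12)\log n$ bits.

Suppose that $G$ holds and $|X(S_d)|\ge k$. Then $T_k\le d$. If also $T_k\le d-u$, then at most $\Delta$ elements of $X(S_d)$ occupy the last $u$ of the $d$ positions. Given distinct slots and $(\omega,\mathbf v,S_d)$, the number of elements of $X(S_d)$ in these positions is hypergeometric, with mean at least $(1+\theta/3)\Delta$. By~\eqref{eq:cond} and the Chernoff bound,
\begin{equation}
\Pr(Y_d\ge k)\le\Pr(d-u<T_k\le d)+e^{-\Omega(\Delta)}+3\eps.
\label{eq:window}
\end{equation}

By Lemma~\ref{lem:mixture}, it suffices to bound the first term when $T_k$ is the time of the $k$-th success in Bernoulli trials with an arbitrary parameter $p$. Let $Z$ count the successes up to time $d$. The event in question implies $Z\ge k$. If $Z\ge k+\Delta'$, choose $k+\Delta'$ of these successes at random. They form a uniform subset of $[d]$, and $T_k>d-u$ forces more than $\Delta'$ of them into the last $u$ positions. The expected number there is $(1+\theta/3+o(1))\Delta$, so this has probability $e^{-\Omega(\Delta)}$. Together with~\eqref{eq:window}, this gives
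\begin{equation}
\Pr(Y_d<k)\ge\min_p\Pr\bigl(\Bin(d,p)\notin[k,k+\Delta']\bigr)-e^{-\Omega(\Delta)}-3\eps.
\label{eq:fail}
\end{equation}

Eventually $\Delta'\le2(1-\theta/3)z\sigma$. If $dp\in[k,k+\Delta']$, the tail estimate and the convexity of $Q$ on $[0,\infty)$ show that the probability in the minimum is at least $2Q((1-\theta/4)z)$. This is at least $(1+c)\delta$ for a constant $c=c(\theta)>0$, because $-(\ln Q)'(x)\ge x$. For all other $p$, monotonicity in $p$ shows that one tail is at least $1/2-o(1)$, while $\delta\le1/3$. Finally, $e^{-\Omega(\Delta)}=o(\delta)$, and for each fixed $k,d,\delta$ we have $\eps\to0$ as $n\to\infty$. The right-hand side of~\eqref{eq:fail} therefore exceeds $\delta$, and $N^*>k+\Delta$.
\end{proof}

\section{Set Reconciliation by Partial Extraction}
\label{sec:iterative}

\subsection{Single-round protocol}

Suppose that one message has to serve many values of $d$, as in the broadcast scenario of~\cite{KS20}. For a non-increasing function $r:[D]\to(0,1]$, where $D\le n$, let $m^*(r,\delta)$ be the least number of bits in a protocol with
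\[
\Pr(Y_d\ge r(d)\,d)\ge1-\delta\quad\text{for every }d\in[D].
\]
Neither party is told $d$.

\begin{theorem}[Area law]
\label{thm:area}
For every such $r$ and every $\delta\in(0,1)$,
\begin{equation}
m^*(r,\delta)\ge(1-\delta)\sum_{d=1}^Dr(d)\log^+\frac{(1-\delta)n}{2ed}.
\label{eq:lower}
\end{equation}
For every $\theta>0$ there is a constant $C$ with the following property. If $C\log(2/\delta)\le k\le D$ and $r(d)\ge\min\{1,k/d\}$ on $[D]$, then
\begin{equation}
m^*(r,\delta)\le(1+\theta)\sum_{d=1}^Dr(d)\log\frac{en}{d}.
\label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} The terms with $d>n/2$ vanish, so we may assume $D\le n/2$. Let $z_1,\ldots,z_D$ be a uniform sequence of distinct elements, and let $\SET_A$ consist of them. By the chain rule,
\[
m\ge\sum_dI_d,\qquad I_d\triangleq I(z_d;M\mid z_{d+1},\ldots,z_D,\omega).
\]
Fix $d$ and put $t=\lceil r(d)d\rceil$. Run $B$ with $\SET_B=\{z_{d+1},\ldots,z_D\}$, and let $O'$ be its output truncated to at most $t$ elements. Since $z_d$ is uniform in the difference, $\Pr(z_d\in O')\ge(1-\delta)t/d$. If $z_d$ were conditionally independent of $M$, this probability would be at most $2t/n$. Apply the Donsker--Varadhan inequality to the function $\beta\mathbf 1\{z_d\in O'\}$, for $\beta\ge0$. It gives
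\[
I_d\ln2\ge\beta(1-\delta)t/d-2te^\beta/n.
\]
Taking $e^\beta=(1-\delta)n/(2d)$ when this is at least one, and using $I_d\ge0$, shows that $I_d$ is at least the $d$-th term of~\eqref{eq:lower}.

\emph{Construction.} Choose $a>1$ with $a^7\le1+\theta$, and an integer $s$ with $a^{-s}\le1-1/a$. Implied constants depend only on $a$ and $s$. Give every element an independent random level $i\ge0$, with probability $q_i=(1-1/a)a^{-i}$. Class $i$ consists of the elements of level $i$. Define $j(d)$ by $a^{-j(d)-1}<r(d)\le a^{-j(d)}$, and put
\[
\ell=j(D)+s,\qquad D_i=\max\{d\in[D]:j(d)\le i+2\}\quad(0\le i\le\ell).
\]
We use the classes $0,\ldots,\ell$, and one more class $*$, which consists of all levels at least $s$. Put $q_*=a^{-s}$ and $D_*=D_0$. The assumption on $r$ gives $D\ge ka^{\ell-s}$, and it gives $D_i+1\ge ka^{i+3}$ whenever $D_i<D$. Thus, for large $C$,
\begin{equation}
D_i\ge ka^{i-s}\quad(0\le i\le\ell),\qquad n\ge ka^{\ell-s}.
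\label{eq:Di}
\end{equation}
In particular, $q_iD_i=\Omega(k)$ for every class.

Put $t_i=aq_iD_i$ and $V_i=(en/D_i)^{t_i}$. For each class, $A$ sends $\lceil a\log V_i\rceil$ random parities of the indicator vector of its set within the class. Party $B$ subtracts its own parities, and searches for subsets of the class that have at most $t_i$ elements and match the result. It outputs the union of all subsets found.

\emph{Failure probability.} The expected number of subsets of class $i$ with at most $t_i$ elements is
\[
\sum_{j\le t_i}\binom njq_i^j\le(n/D_i)^{t_i}\sum_{j\ge0}\frac{(q_iD_i)^j}{j!}\le V_i.
\]
A wrong subset therefore matches with probability at most $V_i^{1-a}$. The function $x\ln(en/x)$ increases on $(0,n]$. By~\eqref{eq:Di}, it follows that $\ln V_i=\Omega(k(1+\ell-i))$, and also $\ln V_*=\Omega(k)$. Summing over the classes, the output is incorrect with probability $e^{-\Omega(k)}$.

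Fix $d$ and let $j=j(d)$. If $j\le2$, consider the classes $0,\ldots,s-1$ and $*$, which partition $\DOM$. If $j\ge3$, consider the classes $j-2,\ldots,j+s-3$. Their total probability is $a^{2-j}(1-a^{-s})\ge a\,r(d)$, and in this case $r(d)d\ge k$. In both cases there are at most $s+1$ classes, and each has $D_i\ge d$. By the Chernoff bound, except with probability $e^{-\Omega(k)}$, each contains at most $t_i$ differences and together they contain at least $r(d)d$. All these differences are then extracted. For large $C$, the total failure probability is at most $\delta$.

\emph{Length.} Class $i$ uses at most
\begin{equation}
a^3q_iD_i\log(en/D_i)\le a^3q_i\sum_{d\le D_i}\log(en/d)
\label{eq:class}
\end{equation}
bits. The numbered classes with $D_i\ge d$ have total probability at most $a^{2-j(d)}\le a^3r(d)$. If $D_*\ge d$, then $r(d)>a^{-3}$, so $q_*\le(a-1)a^3r(d)$. The total coefficient of $\log(en/d)$ is thus at most $a^7r(d)$.
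\end{proof}

When $D=o(n)$, $\delta\to0$ and $\log(1/\delta)=o(k)$, both bounds are $(1+o(1))\sum_dr(d)\log(n/d)$. They also lead to the leading constant in Theorem~\ref{thm:knp}.

\begin{corollary}
\label{cor:ur}
Let $k\to\infty$ and $n/k\to\infty$. Let $\delta$ be bounded away from one, with $\log(1/\delta)=o(k)$. The least number of bits in a protocol for $\mathrm{UR}_k$ with failure probability $\delta$ is
\[
(1-\delta+o(1))\,\frac{\ln2}{2}\,k\log^2(n/k).
\]
\end{corollary}

\begin{proof}
Take $D=n$ and $r(d)=\min\{1,k/d\}$, and put $\Lambda=\frac{\ln2}2k\log^2(n/k)$. Comparison with an integral shows that the sums in~\eqref{eq:lower} and~\eqref{eq:upper} are $(1+o(1))\Lambda$. This proves the lower bound, and also the upper bound if $\delta\to0$. Passing to subsequences, it remains to prove the upper bound for $\delta$ bounded away from zero.

Fix a large integer $H$, and put $u=\lfloor\delta H\rfloor-s$. In the construction above, omit the numbered classes whose indices lie in a uniformly random cyclic interval of $u$ residues modulo $H$. Each $d$ relies on $s$ consecutive numbered classes. It loses one of them with probability at most $(u+s-1)/H\le\delta-1/H$. The other failure events have probability $e^{-\Omega(k)}$, so the total is eventually at most $\delta$.

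Here $D_i\le ka^{i+3}$. By~\eqref{eq:class}, class $i$ uses at most
\[
\beta_i=a^6(1-1/a)\,k\log\frac{en}{\min\{n,ka^{i+3}\}}
\]
bits. Since $\ell=\log_a(n/k)+O(1)$ and $1-1/a\le\ln a$, we have $\sum_i\beta_i\le(a^6+o(1))\Lambda$. The sequence $\beta_i$ is non-increasing, so the retained classes use at most $(1-u/H)\sum_i\beta_i+H\beta_0$ bits. Both $H\beta_0$ and the length of class $*$ are $o(\Lambda)$. Let $H\to\infty$, and then $a\to1$.
\end{proof}

The decoder in Theorem~\ref{thm:area} uses exhaustive search. When $d$ is proportional to the number of cells, peeling is enough. We use a result of Walzer~\cite[Theorem~1.1]{Wal21}, together with the fact that the thresholds in it tend to one. For every $c<1$ there are a constant $h$ and distributions on sets of at most $h$ out of $N'$ cells, such that $\lfloor cN'\rfloor$ independently hashed elements are all peeled with probability $1-o(1)$ as $N'\to\infty$.

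\begin{theorem}
\label{thm:ibf}
Let $\rho:(0,\infty)\to[0,1]$ be non-increasing, and let $N\to\infty$ with $\log N=o(\log n)$. Say that a sequence of protocols \emph{attains} $\rho$ if, for each fixed $\alpha>0$ and $d=\lfloor\alpha N\rfloor$, the extraction rate is at least $\rho(\alpha)$ with probability $1-o(1)$.
\begin{enumerate}
\item If protocols with $(1+o(1))N\log n$ bits attain $\rho$, then $\int_0^\infty\rho\le1$.
\item If $\int_0^\infty\rho<1$ and $\theta>0$, then $\max\{\rho-\theta,0\}$ is attained by peeling an IBF with at most $N$ cells and $(1+o(1))N\log n$ bits, in which each element occupies $O(1)$ cells.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof of~\eqref{eq:lower} bounds each $I_d$ separately. With $D=\lfloor n/2\rfloor$, it gives $\liminf I_{\lfloor\alpha N\rfloor}/\log n\ge\rho(\alpha)$ for each $\alpha$. The first claim follows from $\sum_dI_d\le m$ and Fatou's lemma.

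For the second claim, put $K=\lceil2/\theta\rceil$ and $\alpha_j=\sup\{\alpha:\rho(\alpha)\ge j/K\}$ for $j\in[K]$, with $\sup\emptyset=0$. Then $\sum_j\alpha_j/K\le\int\rho$. Choose $a>1$ with $a^2\int\rho<1$. Hash the domain into $K$ equally likely classes. Give class $j$ its own $\lceil a^2\alpha_jN/K\rceil$ cells, with Walzer's distribution for $c=1/a$. A class with no cells is not stored. Counts and checksums of $O(\log N)$ bits recognize all single-element cells with probability $1-o(1)$.

With probability $1-o(1)$, each class contains $(1+o(1))\alpha N/K$ differences. If $j\le K\rho(\alpha)$, then $\alpha\le\alpha_j$, so class $j$ is peeled completely with probability $1-o(1)$. The extraction rate is then at least $\lfloor K\rho(\alpha)\rfloor/K-o(1)\ge\rho(\alpha)-\theta$.
\end{proof}

{\bf Remark:} An ordinary IBF with one hash function has limiting extraction rate $e^{-\alpha}$, whose integral is exactly one. No sketch of the same size can therefore improve on it at every load. This helps to explain the observation in~\cite{KS20} that fewer hash functions work better under overload.

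\subsection{Iterative reconciliation protocol}

The iterative protocol of~\cite{KS20} sends a freshly hashed IBF in every round, corrects the extracted differences, and discards the rest of the filter. Call a scheme \emph{memoryless} if it does the same with arbitrary symmetrized protocols of $(N+\frac12)\log n$ bits and fresh randomness. Rounds with incorrect outputs are treated as void. A round thus changes the difference size from $f$ to $f-Y_f$.

\begin{theorem}
\label{thm:rounds}
Fix $N$, and let the initial difference size $d$ tend to infinity with $\log d=o(\log n)$.
\begin{enumerate}
\item If the protocol in each round may depend on the current difference size, then the least expected number of rounds of a memoryless scheme is $(1+o(1))\,d/y_N$.
\item If a memoryless scheme uses the same protocol in all rounds, then it needs at least $(4-o(1))\,d/N$ rounds in expectation, even if that protocol is designed for the initial $d$.
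\end{enumerate}
\end{theorem}

\begin{proof}
Take $D=d$, so that $\eps d^2\to0$. For small $\theta>0$, choose $f_0$ such that $|y_N(f)-y_N|\le\theta$ for $f\ge f_0$. By Theorem~\ref{thm:main}, the expected progress from any such $f$ is at most $y_N+\theta+o(1)$. Hence at least $(d-f_0)/(y_N+\theta+o(1))$ rounds are needed in expectation. Protocol~\ref{pr:sample} makes expected progress at least $y_N(f)$, and $y_N(f)\ge1/e$ for all $f$. It therefore takes at most $d/(y_N-\theta)+ef_0$ rounds in expectation. This proves the first claim.

For the second, put $u_f=\sum_{j\le N}\Pr(T_j=f)$, so that $\sum_fu_f\le N$. If $J$ slots are selected before time $f$, then $u_f=\E[\mathbf 1\{J<N\}\,|E_J|/L]$. Thus $u_f$ is non-increasing. By~\eqref{eq:pointwise} we have $\E[Y_f]/f\le u_f+3\eps$, and by Lemma~\ref{lem:good} and~\eqref{eq:cond} we have $\Pr(Y_f>N)\le3\eps$. Define
\[
\bar u_f=u_f+6\eps d,\qquad \Phi(f)=\sum_{g=1}^f\frac1{(g+N)\bar u_g}.
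\]
A round that starts at $f$ decreases $\Phi$ by at most $Y_f/(f\bar u_f)$ if $Y_f\le N$, and by at most $d/\bar u_f$ otherwise. The expected decrease is therefore at most one. By the Cauchy--Schwarz inequality, the expected number of rounds is at least
\[
\Phi(d)\ge\frac{\bigl(\sum_{g\le d}(g+N)^{-1/2}\bigr)^2}{N+6\eps d^2}=(4-o(1))\frac dN.\qedhere
\]
\end{proof}

\section{Numerical Results}
\label{sec:numerical}

Table~\ref{tbl:yield} lists the first values of $y_N$. These numbers are known as the throughputs of slotted ALOHA with a receiver that can decode $N$ simultaneous packets; see~\cite{GVS88} for that model. Theorem~\ref{thm:all} shows that they also bound every sketch. For example, if $d\to\infty$ and $d=o(n)$, then $1.99\log(n/d)$ bits reveal a difference with probability at most $1/e+o(1)$, and $1.01\log(n/d)$ bits already achieve this.

\begin{table}[htbp]
\caption{Optimal expected number of extracted elements as $d\to\infty$.}
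\label{tbl:yield}
\centering
\begin{tabular}{c|ccccc}
\hline
$N$ & 1 & 2 & 3 & 4 & 5\\
\hline
best value of $dp$ & 1.000 & 1.618 & 2.270 & 2.945 & 3.640\\
$y_N$ & 0.368 & 0.840 & 1.371 & 1.942 & 2.544\\
\hline
\end{tabular}
\end{table}

Since $y_N/N\to1$ as $N\to\infty$, the ratio between the two bounds in Theorem~\ref{thm:rounds} tends to four. The IBF used in~\cite{KS20}, with $h$ hash functions, has a single-element cell with probability at most $hd(1-h/N)^{d-1}$. For fixed $N$, its expected number of rounds is therefore exponential in $d$, while the optimum is linear.

\section{Conclusions}
\label{sec:conclusions}

We showed that sampling followed by algebraic decoding maximizes the expected number of extracted elements among all one-way protocols, for every fixed number of cells and known $d=o(n)$. Under the stated conditions, we also obtained the second-order cost of reliable extraction and an area law for unknown $d$.

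Two questions remain open. The error term~\eqref{eq:eps} requires $\log n$ to be at least of order $N^2\log D$, and we do not know how far this can be relaxed in Theorems~\ref{thm:main} and~\ref{thm:failure}. We also have not determined the optimal failure probability when $k$ is much smaller than $N$, nor the leading constant for $\mathrm{UR}_k$ with fixed $k$.

\begin{thebibliography}{99}
\bibitem{MTZ03} Y. Minsky, A. Trachtenberg, and R. Zippel, ``Set reconciliation with nearly optimal communication complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{DORS08} Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, ``Fuzzy extractors: How to generate strong keys from biometrics and other noisy data,'' \emph{SIAM J. Comput.}, vol. 38, 2008.
\bibitem{GM11} M. T. Goodrich and M. Mitzenmacher, ``Invertible Bloom lookup tables,'' \emph{Proc. Allerton Conference}, 2011.
\bibitem{EGUV11} D. Eppstein, M. T. Goodrich, F. Uyeda, and G. Varghese, ``What's the difference? Efficient set reconciliation without prior context,'' \emph{Proc. SIGCOMM}, 2011.
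\bibitem{KPW26} J. Klausen, R. Pagh, and S. Walzer, ``Stuffed IBLTs: Optimal linear multiset sketches,'' arXiv:2609.17487, 2026.
\bibitem{LXYZ26} T. Liu, R. Xu, T. Yang, and K. Zhou, ``Linear set reconciliation with $O(d)$ additive redundancy,'' arXiv:2611.11409, 2026.
\bibitem{KS20} I. Kubjas and V. Skachek, ``Failure probability analysis for partial extraction from invertible Bloom filters,'' arXiv:2008.00879, 2020.
\bibitem{BKW24} D. Belazzougui, G. Kucherov, and S. Walzer, ``Better space-time-robustness trade-offs for set reconciliation,'' arXiv:2404.09607, 2024.
\bibitem{CSST26} X. Chen, A. Sinha, D. Starobinski, and A. Trachtenberg, ``Scaling the Lightning Network with practical set reconciliation,'' arXiv:2608.15921, 2026.
\bibitem{JST11} H. Jowhari, M. Sa\u{g}lam, and G. Tardos, ``Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems,'' \emph{Proc. PODS}, 2011.
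\bibitem{KNP17} M. Kapralov, J. Nelson, J. Pachocki, Z. Wang, D. P. Woodruff, and M. Yahyazadeh, ``Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams,'' \emph{Proc. FOCS}, 2017; arXiv:1704.00633.
\bibitem{BBJK11} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{LT20} T. Liu and D. Tuninetti, ``Tight information theoretic converse results for some pliable index coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{BK18} J. E. Bonin and J. P. S. Kung, ``The $\mathcal G$-invariant and catenary data of a matroid,'' \emph{Adv. Appl. Math.}, vol. 94, 2018.
\bibitem{AKB04} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
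\bibitem{ABELS96} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{Hoe63} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{ZS13} A. M. Zubkov and A. A. Serov, ``A complete proof of universal inequalities for the distribution function of the binomial law,'' \emph{Theory Probab. Appl.}, vol. 57, 2013.
\bibitem{Wal21} S. Walzer, ``Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures,'' \emph{Proc. SODA}, 2021; arXiv:2001.10500.
\bibitem{GVS88} S. Ghez, S. Verd\'u, and S. C. Schwartz, ``Stability properties of slotted Aloha with multipacket reception capability,'' \emph{IEEE Trans. Automat. Control}, vol. 33, 1988.
\end{thebibliography}
\end{document}
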